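\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\vi}{\varphi}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cK}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Two-sided bounds in simultaneous weighted sampling discretization of integral norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many weighted nodes are needed to discretize a family of integrals $\int\vi(f)\,d\mu$ on a real $n$-dimensional space with $\|f\|_\infty\le\sqrt{Kn}\|f\|_2$. For the family of all functions $\vi$ of negative type with $\vi(t)/t$ nondecreasing, the worst-case number has the exact order $\e^{-2}n\log(2K)$ whenever the accuracy satisfies $n^{-1/2}\le\e\le1/2$. The single function $\sqrt{1+t^2}-1$ already requires that many nodes. For fixed $\e\le1/2$ and $n\ge2$, the order for the Huber function is also $n\log(2K)$. Under the same restrictions we find the exact order in $n$ and $K$ for the $L_p$ norms with $p$ in an arbitrary subset of $[1,2]$.
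\end{abstract}

{\it Keywords and phrases}: Sampling discretization, Nikol'skii inequality, Orlicz function, change of density, lower bounds.

{\it MSC classification}: Primary 41A65; Secondary 46B07, 46E30, 65D30.

\section{Introduction}

Throughout, $\mu$ is a probability measure on a compact set $\Omega\subset\R^d$, and $X_n$ is a space of real continuous functions on $\Omega$ of dimension at most $n$. The letters $C,c$ denote positive constants, which are absolute unless a dependence is shown. We write $[k]=\{1,\dots,k\}$.

{\bf The Nikol'skii condition.} We assume that, for some $K\ge1$,
\begin{equation}\label{NI}
\|f\|_\infty\le\sqrt{Kn}\,\|f\|_{L_2(\mu)},\qquad f\in X_n.
\end{equation}
Under this condition Dai, Kosov and Temlyakov \cite[Theorems 1.1, 1.2]{DKT} discretized two norms at once, those of $L_p$, $1\le p<2$, and $L_2$. They used $\e^{-2}Kn$ equally weighted nodes, up to logarithmic factors. They also showed that weights remove $K$ from the bound \cite[Corollaries 1.1, 1.2]{DKT}. The weights come from a change of density that depends on $p$, so simultaneity is lost. We ask how far the two results can be combined.

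{\bf The simultaneous weighted problem.} Let $\Phi$ be a family of even functions. Denote by $m(\Phi,n,K,\e)$ the least $m$ such that every $X_n$ satisfying \eqref{NI} admits nodes $\xi^1,\dots,\xi^m\in\Omega$ and weights $\la_j\ge0$ with
\begin{equation}\label{D}
\Bigl|\sum_{j=1}^m\la_j\vi(f(\xi^j))-\int_\Omega\vi(f)\,d\mu\Bigr|\le\e\int_\Omega\vi(f)\,d\mu,\qquad f\in X_n,
\end{equation}
for all $\vi\in\Phi$.

{\bf Functions between $|t|$ and $t^2$.} We consider even functions $\vi\ge0$ that vanish exactly at $0$ and for which $\vi(t)/t$ is nondecreasing on $(0,\infty)$. Such a function belongs to $\cN$ if it is of negative type, that is,
\begin{equation}\label{LK}
\vi(t)=at^2+\int_0^\infty(1-\cos st)\,d\nu(s)
\end{equation}
with $a\ge0$ and a nonnegative measure $\nu$. It belongs to $\cQ$ if $\vi(\sqrt t)$ is concave. Both classes contain $|t|^p$, $1\le p\le2$, as well as $\sqrt{1+t^2}-1$ and $\log\cosh t$. The class $\cQ$ contains the Huber function $h$, equal to $t^2$ for $|t|\le1$ and to $2|t|-1$ otherwise.

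Our first result says that weights replace $K$ by $\log(2K)$, and that this is the limit.

\begin{Theorem}\label{T1}
{\rm (i)} For all $n\ge1$, $K\ge1$ and $\e\in(0,1)$,
\begin{align}
m(\cN,n,K,\e)&\le C\e^{-2}\,n\log(2K),\label{U1}\\
m(\cQ,n,K,\e)&\le C\e^{-4}\,n\log(2K),\label{U2}\\
m(\{h\},n,K,\e)&\le C\e^{-2}\log^2(2/\e)\,n\log(2K).\label{U3}
\end{align}
{\rm (ii)} Suppose that $\vi\in\cN\cup\cQ$ satisfies
\begin{equation}\label{two}
\vi(t)\le B\min\{t^p,t^q\},\qquad t>0,
\end{equation}
for some $B>0$ and $1\le p<q\le2$. Then for $n\ge2$, $K\ge1$ and $\e\in(0,1/2]$,
$$
m(\{\vi\},n,K,\e)\ge c(\vi)\min\{\e^{-2},n\}\,n\log(2K).
$$
\end{Theorem}

Condition \eqref{two} holds for $\sqrt{1+t^2}-1$, $\log\cosh t$ and $h$. In particular,
$$
m(\cN,n,K,\e)\asymp\e^{-2}n\log(2K)\qquad\text{for } n^{-1/2}\le\e\le1/2.
$$

For families of powers the answer depends on the geometry of the set of exponents. Given a nonempty $P\subset[1,2]$, put $\Phi_P=\{|t|^p:p\in P\}$. Let $\kappa(P,K)$ be the largest $k$ such that $P$ contains $k$ points with mutual distances at least $k/\log(2K)$.

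\begin{Theorem}\label{T2}
Let $P\subset[1,2]$ be nonempty and $K\ge1$.

{\rm (i)} For $n\ge1$ and $\e\in(0,1)$,
$$
m(\Phi_P,n,K,\e)\le C\e^{-2}\log^3(2/\e)\,n\,\kappa(P,K).
$$

{\rm (ii)} For $n\ge2$ and $\e\in(0,1/2]$,
$$
m(\Phi_P,n,K,\e)\ge c\min\{\e^{-2},n\}\,n\,\kappa(P,K).
$$
This lower bound remains true if only the nodes are common and the nonnegative weights may depend on $p$.
\end{Theorem}

{\bf Comment 1.1.} For a finite set, $\kappa(P,K)\le|P|$. Thus each pair of norms treated in \cite{DKT} can be discretized by $C(\e)n$ weighted nodes, whatever $K$ is. For an interval,
$$
\kappa([p,q],K)\asymp1+\sqrt{(q-p)\log(2K)}.
$$
For the middle-thirds Cantor set in $[1,2]$, $\kappa\asymp(\log 2K)^{\log2/\log6}$.

{\bf Comment 1.2.} For one exponent $p\in[1,2]$, it is known that $C(p)\e^{-2}n$ weighted nodes suffice \cite{BSS,RR,DK2}. For all $p\in[1,2]$ at once, Dai and Kosov obtained $C\e^{-2}Kn\log(2n)$ random nodes in \cite{DK1}, and then $C\e^{-2}\log^3(2/\e)Kn$ equally weighted nodes in \cite{DK3}. With equal weights the order $Kn$ is necessary \cite[Remark 1.4]{DK3}. Remark 1.5 of \cite{DK3} points out that common nodes and weights for all $p\in[1,2]$ admit no bound in terms of $n$ and $\e$ alone. Theorem \ref{T2} gives the rate of growth and shows that the obstruction lies in the nodes themselves. One sample for many exponents was studied earlier for clustering problems in \cite{BLL}.

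{\bf Comment 1.3.} Discretization in Orlicz spaces was studied in \cite{KT}. For $M\times n$ matrices, \eqref{D} with $\vi=h$ is the problem of sparsifying the Huber loss. Jambulapati, Lee, Liu and Sidford \cite{JLLS} solved it with $\e^{-2}n(\log M)^{O(1)}$ rows. We show in Section \ref{mat} that at fixed accuracy the logarithmic factor is exactly $\log(2M/n)$.

{\bf Comment 1.4.} Our examples place copies of a complete bipartite graph on geometrically growing scales. Such scales were used in \cite{MMWY} to bound sums of sensitivities from below, and a lower bound of order $n\e^{-2}$ for cuts in one graph is known from \cite{AKW}. We add functions that vanish on exactly one scale. They force each scale to have its own nodes.

For Theorem \ref{T1}(i) we use the partial coloring theorem of Reis and Rothvoss \cite{RR}, together with the random phase argument of \cite{BKMT} in the form developed in \cite{DK2}. The convex penalty used in \cite{DK2} does not reach functions of linear growth. We replace it by a logarithmic one. For Theorem \ref{T2}(i) we lift all exponents to a single frame and apply the selection theorem of \cite{DK3}.

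{\bf Comment 1.5.} We do not claim that the dependence on $\e$ is optimal in \eqref{U2}, \eqref{U3} or Theorem \ref{T2}(i), or in \eqref{U1} when $\e<n^{-1/2}$.

Section \ref{aux} contains two lemmas. The lower bounds are proved in Section \ref{low}, and the upper bounds in Sections \ref{orl} and \ref{pow}. Section \ref{mat} treats matrices. The main probability estimate is proved in the Appendix.

\section{Auxiliary lemmas}\label{aux}

The first lemma is a variant of Lewis weights \cite{CP} and of the reweighting of rows in \cite{CLM}. The \emph{frame matrix} of a finite system of vectors $(c_j)$ is $\sum_jc_jc_j^T$.

\begin{Lemma}\label{split}
Let $a_1,\dots,a_M$ span $\R^n$ and let $\de\in(0,1)$. To each $z\in(0,\infty)^M$ one can assign numbers $\tau_i(z)\ge0$ and positive integers $N_i(z)$ with the following properties.

{\rm (a)} $\sum_i\tau_i(z)=n$, and $\tau_i(tz)=\tau_i(z)$ for $t>0$.

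{\rm (b)} If $z'\le z$ coordinatewise and $z_i'=z_i$, then $\tau_i(z')\ge\tau_i(z)$.

{\rm (c)} Let $\mathcal S(z)$ consist of $N_i$ copies of $N_i^{-2}z_ia_i$ for each $i$, and let $\Gamma$ be its frame matrix. Then $\ip{\Gamma^{-1}c}{c}\le8\de$ for all $c\in\mathcal S(z)$. If $\tau_i(z)\le\de$, then $N_i=1$ and $z_i^2\ip{\Gamma^{-1}a_i}{a_i}\le8\tau_i(z)$.
\end{Lemma}

\begin{proof}
For a positive definite matrix $H$ put
$$
q_i=z_i^2\ip{H^{-1}a_i}{a_i},\quad m_i=\max\{1,q_i/\de\}^{1/4},\quad
\Psi_z(H)=\sum_im_i^{-3}z_i^2a_ia_i^T.
$$
For $a_i\ne0$ we have
$$
m_i^{-3}z_i^2=\min\bigl\{z_i^2,\ z_i^{1/2}\de^{3/4}\ip{H^{-1}a_i}{a_i}^{-3/4}\bigr\}.
$$
Hence $\Psi_z(H)$ is nondecreasing in $H$ and in $z$. Let $H_0=\sum_iz_i^2a_ia_i^T$. Clearly $\Psi_z(H_0)\preceq H_0$. For $H=\de^3H_0$ we have $q_i\le\de^{-3}$ and $m_i\le\de^{-1}$, so $\Psi_z(\de^3H_0)\succeq\de^3H_0$. The iterates of $H_0$ therefore decrease to a positive definite fixed point $H(z)$. By induction on the iterates, $H(z)$ is nondecreasing in $z$ and $H(tz)=t^2H(z)$.

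Take $H=H(z)$ and set
$$
\tau_i=q_im_i^{-3}=\min\{q_i,\de^{3/4}q_i^{1/4}\},\qquad N_i=\lceil m_i\rceil.
$$
Taking the trace of $H^{-1}\Psi_z(H)$ gives (a). Since $\tau_i$ increases with $q_i$, the monotonicity of $H(z)$ gives (b). For (c), note that $\Gamma\succeq H/8$ and $q_iN_i^{-4}\le\de$, and that $\tau_i\le\de$ implies $q_i=\tau_i$ and $m_i=1$.
\end{proof}

For the second lemma let $E=[R]\times[N]\times[N]$. Denote by $Y$ the space of functions on $E$ of the form $g(r,s,t)=g_1(r,s)+g_2(r,t)$. Its dimension is $R(2N-1)$.

\begin{Lemma}\label{graph}
Let $\e\le1/2$ and $N\le\e^{-2}$. Let $\rho$ be a nonnegative measure on $E$ such that
\begin{equation}\label{cut}
\Bigl|\sum_{e\in E}\Bigl(\rho(e)-\frac1{|E|}\Bigr)|g(e)|\Bigr|\le\frac\e{|E|}\sum_{e\in E}|g(e)|
\end{equation}
for all $g\in Y$ with values in $\{0,\pm1\}$. Then every $W\subset E$ with $\rho(W)\ge1/4$ has $|W|\ge48^{-2}|E|$.
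\end{Lemma}

\begin{proof}
Put $u=\rho-1/|E|$. Given signs $\sigma(r,s)$ and $\sigma'(r,t)$, apply \eqref{cut} to $(\sigma+\sigma')/2$ and to $(\sigma-\sigma')/2$, and subtract. This gives $\sum_Eu\sigma\sigma'\le\e$. Choose $\sigma'$ at random and then $\sigma$ optimally. By Khintchine's inequality,
$$
\sum_{r,s}\Bigl(\sum_tu(r,s,t)^2\Bigr)^{1/2}\le\sqrt2\,\e.
$$
Let $\beta=|W|/|E|$. Call the row $\{(r,s)\}\times[N]$ crowded if it contains more than $12\beta N$ points of $W$. At most $1/12$ of the rows are crowded. The indicator of their union lies in $Y$, so this union has $\rho$-measure at most $1/8$. Let $W'$ be the part of $W$ outside it. The Cauchy--Schwarz inequality in each row gives
$$
\tfrac18\le\rho(W')\le\beta+\sum_{W'}u\le\beta+\sqrt{24\beta N}\,\e\le6\sqrt\beta .
$$
\end{proof}

\section{The lower bounds: proof of Theorems \ref{T1}(ii) and \ref{T2}(ii)}\label{low}

The classes $\cN$ and $\cQ$ are invariant under dilations. Their members increase on $[0,\infty)$ and satisfy $\vi(lt)\le l^2\vi(t)$ for integers $l$. Both lower bounds come from the following construction.

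\begin{Proposition}\label{ex}
Let $n\ge2$, $\e\in(0,1/2]$ and $\vi_1,\dots,\vi_k\in\cN\cup\cQ$. Suppose that numbers $a_l>0$ and $\mu_l\ge1/K$ satisfy $\sum_{l=1}^k\mu_l=1$ and
\begin{equation}\label{peak}
\mu_l\vi_j(a_l)\le100^{-|l-j|}\mu_j\vi_j(a_j),\qquad j,l\in[k].
\end{equation}
Then there are a set $E$ with $|E|\le n\e^{-2}$ and a space $X_n$ on $\Omega=[k]\times E$, where $\mu(l,e)=\mu_l/|E|$, such that \eqref{NI} and the following statement hold. If a set of nodes carries, for each $j$, nonnegative weights satisfying \eqref{D} with $\vi=\vi_j$, then it has at least $c\,kn\min\{\e^{-2},n\}$ elements.
\end{Proposition}

\begin{proof}
Take $E$ and $Y$ as in Lemma \ref{graph}, with
$$
N=\min\{\lfloor\e^{-2}\rfloor,\lfloor(n+2)/4\rfloor\},\qquad R=\lfloor n/(4N-2)\rfloor\ge1.
$$
Then $N\ge\min\{\e^{-2},n\}/5$ and $nN/8\le|E|\le n\e^{-2}$. Let $X_n$ consist of the functions
$$
f(l,e)=a_l\bigl(g(e)+l\,g'(e)\bigr),\qquad g,g'\in Y.
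$$
Its dimension is at most $2\dim Y\le n$. A transitive group of permutations of $E$ preserves $Y$. Hence the sum of squares of an orthonormal basis of $Y$, for the uniform probability measure, is identically $\dim Y$. Since $f(l,\cdot)\in Y$, we get $|f(l,e)|^2\le n\mu_l^{-1}\|f\|_2^2$, which gives \eqref{NI}.

Fix $j$, and let $\la(l,e)$ be the corresponding weights, extended by zero. Put
$$
Z=\sum_l\mu_l\vi_j(a_l),\qquad \rho_l(e)=\frac{\la(l,e)\vi_j(a_l)}Z,\qquad\rho=\sum_l\rho_l.
$$
If $g\in Y$ takes values in $\{0,\pm1\}$, then $\vi_j(a_lg)=\vi_j(a_l)|g|$. So \eqref{D} implies \eqref{cut}. The choice $g=1$ shows that $\rho(E)\ge1/2$.

Now apply \eqref{D} to $f(l,e)=a_l(l-j)$. By \eqref{peak},
$$
\sum_{l\ne j}\rho_l(E)\le\frac3{2Z}\sum_l(l-j)^2\mu_l\vi_j(a_l)\le3\sum_{i\ge1}i^2100^{-i}<\frac14.
$$
Thus $\rho_j(E)\ge1/4$. By Lemma \ref{graph}, the support of $\rho_j$ has at least $48^{-2}|E|$ points. So each of the $k$ disjoint sets $\{j\}\times E$ contains that many nodes.
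\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(ii)]
Let $r=(p+q)/2$. Choose an integer $D\ge2$ so large that $A=D^{1/r}$ satisfies $A^{(q-p)/2}\ge100B/\vi(1)$. Put
$$
k=1+\Bigl\lfloor\frac{\log K}{\log(2D)}\Bigr\rfloor,\qquad a_l=A^l,\qquad\vi_j(t)=\vi(t/a_j),
$$
and take $\mu_l$ proportional to $D^{k-l}$. We have $\mu_l\ge1/K$, because
\begin{equation}\label{count}
\sum_{l=1}^kD^{k-l}\le(2D)^{k-1}\le K.
\end{equation}
For $l\ne j$, condition \eqref{two}, which also implies $B\ge\vi(1)$, gives
$$
\frac{\mu_l\vi_j(a_l)}{\mu_j\vi_j(a_j)}=\frac{\vi(A^{l-j})}{A^{r(l-j)}\vi(1)}\le\frac B{\vi(1)}A^{-(q-p)|l-j|/2}\le100^{-|l-j|}.
$$
Since $X_n$ is linear, \eqref{D} for $\vi$ implies \eqref{D} for each $\vi_j$. Finally, $k\ge c(\vi)\log(2K)$, and Proposition \ref{ex} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(ii)]
Write $\kappa=\kappa(P,K)$, $\eta=\kappa/\log(2K)$ and $k=1+\lfloor\kappa/42\rfloor$. For $k=1$ the assumptions of Proposition \ref{ex} hold trivially. Let $k\ge2$. Then $\eta\le1$ and $\log K\ge\frac12\log(2K)$.

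Choose $p_1<\dots<p_k$ in $P$ with gaps at least $\eta$. Put $\vi_j(t)=|t|^{p_j}$, $A=e^{10/\eta}$ and $a_l=A^l$. Define the probability vector $(\mu_l)$ by $\mu_{l+1}=A^{-(p_l+p_{l+1})/2}\mu_l$. The ratio
$$
\frac{\mu_{l+1}\vi_j(a_{l+1})}{\mu_l\vi_j(a_l)}=A^{p_j-(p_l+p_{l+1})/2}
$$
is at least $e^5>100$ for $l<j$, and at most $e^{-5}$ for $l\ge j$. This gives \eqref{peak}. Moreover,
$$
\mu_l^{-1}\le(2A^2)^{k-1}\le e^{21(k-1)/\eta}\le K.
$$
Proposition \ref{ex} completes the proof.
\end{proof}

\section{The case of Orlicz functions: proof of Theorem \ref{T1}(i)}\label{orl}

We use the functions
$$
\omega(t)=\log(1+t^2),\qquad\psi(t)=\int_0^1(1-\cos st)s^{-3/2}\,ds.
$$
The substitution $u=s|t|$ shows that $\psi(t)\asymp\min\{t^2,|t|^{1/2}\}$ and that, for $N\ge1$,
\begin{equation}\label{psi}
N\psi(t/N^2)\le\psi(t),\qquad\int_0^1\omega(st)s^{-3/2}\,ds\le C\psi(t).
\end{equation}
Also, $1-\cos t\le2\omega(t)\le C\psi(t)$, and $\psi(t)/t^2\to1/3$ as $t\to0$. Given nodes and weights, write
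$$
\Delta(u,f)=\sum_j\la_ju(f(\xi^j))-\int_\Omega u(f)\,d\mu.
$$
All three upper bounds will follow from one statement.

\begin{Theorem}\label{core}
Let $X_n$ satisfy \eqref{NI} and let $\eta\in(0,1/2]$. There are at most $C\eta^{-2}n\log(2K)$ nodes with nonnegative weights such that
\begin{equation}\label{char}
\max\bigl\{|\Delta(1-\cos,f)|,\ |\Delta(\psi,f)|\bigr\}\le\eta\int_\Omega\psi(f)\,d\mu,\qquad f\in X_n.
\end{equation}
\end{Theorem}

We need two tools. The second is proved in the Appendix.

\begin{Theorem}[{\cite[Theorems 7 and 22]{RR}}]\label{RR}
Let $r,\alpha\in(0,1/2]$, and let $I$ be a finite set with $r^2|I|\ge\log_2(1/\alpha)$. Let $\cK$ be a convex body with $[-r,r]^I\subset\cK\subset[-1,1]^I$. Suppose that for each $J\subset I$ the coordinate section $\cK\cap\R^J$ has $|J|$-dimensional volume at least $\alpha2^{|J|}$. Then there is $x\in C(\cK\cap-\cK)\cap[-1,1]^I$ with $|x_i|=1$ for at least $|I|/2$ indices.
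\end{Theorem}

\begin{Proposition}\label{prob}
Let $(b_j)$ be a finite system in $\R^n$ with $|b_j|\le1$ and $\sum_jw_jb_jb_j^T=I_n$, where $w_j>0$. Suppose that $w_i\le\de$ for all $i$ in a set $S$ of indices. Let $x_i$, $i\in S$, be independent and uniform on $[-1,1]$. Then, with probability at least $\exp(-C(n+\de|S|))$,
\begin{equation}\label{event}
\sum_{i\in S}x_iw_i(1-\cos\ip{b_i}y)\le6\sqrt\de\sum_jw_j\omega(\ip{b_j}y)\quad\text{for all }y\in\R^n.
\end{equation}
\end{Proposition}

\begin{proof}[Proof of Theorem \ref{core}]
{\bf Step 1. Preliminary discretization.} We may assume that $X_n$ contains a function of modulus one. Indeed, we can pass to the functions $f(x)+a\sigma$, $a\in\R$, on $\Omega\times\{\pm1\}$, where the sign $\sigma$ is uniformly distributed. They satisfy \eqref{NI} with $n+1$ in place of $n$, and the resulting nodes can be projected to $\Omega$.

For $u=1-\cos$ and $u=\psi$ we have
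$$
|u(s)-u(t)|\le C\min\{(|s|+|t|)|s-t|,\ |s-t|^{1/2}\}.
$$
Hence the functions $u(tg)/\min\{t^2,t^{1/2}\}$, where $t>0$, $g\in X_n$ and $\|g\|_\infty=1$, are equicontinuous on $\Omega$. Moreover,
$$
\int\psi(tg)\,d\mu\ge c\min\{t^2,t^{1/2}\}\|g\|_2^2\ge\frac c{Kn}\min\{t^2,t^{1/2}\}.
$$
A sufficiently fine partition of $\Omega$ therefore gives finitely many nodes and weights satisfying \eqref{char} with $\eta/2$.

{\bf Step 2. Removing nodes.} Suppose that $M$ nodes with positive weights $\la_i$ satisfy \eqref{char}, and write $f_i=f(\xi^i)$. Scaling $f$ to zero gives
\begin{equation}\label{L2}
\tfrac12\|f\|_2^2\le\sum_i\la_if_i^2\le2\|f\|_2^2.
\end{equation}
In particular, $\sum_i\la_i\le2$. Put
$$
\ell=\lceil\log_2(2K)\rceil,\qquad\de=\frac{4n\ell}M,\qquad\la_*=\frac{8\de}{Kn},
$$
and assume that $\de$ is below a small absolute constant. Define
$$
S_0=\{i:\la_i\le\la_*\},\qquad S_k=\{i:2^{k-1}\la_*<\la_i\le2^k\la_*\},\quad k\in[\ell].
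$$
Since $2^\ell\la_*\ge8/M$, at most $M/4$ indices lie outside these sets.

Let $a_i$ be the vector of values at $\xi^i$ of an orthonormal basis of $X_n$, so that $|a_i|^2\le Kn$. For each $k\in[\ell]$ apply Lemma \ref{split} to $(a_i)_{i\in S_k}$, in their span, with $z=(1,\dots,1)$. If this span is zero, take $\tau_i=0$ and $N_i=1$; the conditions below for this $k$ are then trivial. In total, at most $\ell n/\de=M/4$ indices have $\tau_i>\de$. Remove them from $S_0\cup\dots\cup S_\ell$ and call the remaining set $I$. Then $|I|\ge M/2$. Put
$$
F_0(f)=\sum_{i=1}^M\la_i\omega(f_i),\qquad F_k(f)=\sum_{i\in S_k}\la_iN_i\omega(f_i/N_i^2),\quad k\in[\ell].
$$
Let $r=C_1\sqrt\de$ with $C_1\ge12$. Let $\cK$ be the set of $x\in[-1,1]^I$ such that
\begin{equation}\label{body}
\sum_{i\in I\cap S_k}x_i\la_i(1-\cos f_i)\le2rF_k(f),\qquad f\in X_n,\quad0\le k\le\ell.
\end{equation}
This set is closed and convex, and it contains $[-r,r]^I$.

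To estimate its sections, we attach a weighted system of vectors to each $k$. For $k=0$ take all the $a_i$, with weights $2Kn\la_i$. For $k\ge1$ take the system from Lemma \ref{split}(c), and give each copy of $N_i^{-2}a_i$ the weight $16\de\la_i/(2^k\la_*)\in(8\de,16\de]$. Write the system as $(c_j)$, its weights as $(w_j)$, and put $\Gamma_k=\sum_jw_jc_jc_j^T$. The vectors $b_j=\Gamma_k^{-1/2}c_j$ have norm at most one, by \eqref{L2} for $k=0$ and by Lemma \ref{split}(c) for $k\ge1$. The indices in $I\cap S_k$ are not split and have weights at most $16\de$.

Given $J\subset I$, apply Proposition \ref{prob} with $S=J\cap S_k$ and with $16\de$ in place of $\de$. The events for different $k$ are independent. Hence
$$
2^{-|J|}\operatorname{vol}(\cK\cap\R^J)\ge\exp\bigl(-C((\ell+1)n+16\de M)\bigr)\ge e^{-C_2\de M}=:\alpha,
$$
where $C_2\ge1$ does not depend on $C_1$. For a large absolute $C_1$, Theorem \ref{RR} applies. After a change of sign, the resulting $x$ has at least $M/8$ coordinates equal to $-1$. Put $\la_i'=(1+x_i)\la_i$ for $i\in I$ and $\la_i'=\la_i$ otherwise. At most $7M/8$ of the new weights are nonzero, and \eqref{body} gives
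$$
\Bigl|\sum_i(\la_i'-\la_i)(1-\cos f_i)\Bigr|\le C\sqrt\de\sum_{k=0}^\ell F_k(f).
$$
We use this for $f$ itself, and also integrate it for $sf$ against $s^{-3/2}ds$ over $(0,1)$. By \eqref{psi} and \eqref{char}, for $u=1-\cos$ and $u=\psi$ we obtain
\begin{equation}\label{step}
\Bigl|\sum_i(\la_i'-\la_i)u(f_i)\Bigr|\le C\sqrt\de\sum_i\la_i\psi(f_i)\le C\sqrt{\frac{n\ell}M}\int\psi(f)\,d\mu.
\end{equation}

{\bf Step 3. Iteration.} Start with the nodes from Step 1 and repeat Step 2 as long as $M>C_3\eta^{-2}n\ell$. Each step multiplies $M$ by at most $7/8$. So the factors $C\sqrt{n\ell/M}$ in \eqref{step} add up to at most $CC_3^{-1/2}\eta$, which is at most $\eta/2$ for large $C_3$. By induction, \eqref{char} holds at every stage.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(i)]
Take the nodes and weights from Theorem \ref{core}. Scaling $f$ to zero gives $|\Delta(t^2,f)|\le\eta\|f\|_2^2$. If $u(t)=\int_0^\infty(1-\cos st)\,d\nu(s)$ with a signed measure $\nu$, then \eqref{char} gives
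\begin{equation}\label{mix}
|\Delta(u,f)|\le\eta\int_\Omega\int_0^\infty\psi(sf)\,d|\nu|(s)\,d\mu.
\end{equation}

\emph{The class $\cN$.} For $\vi\in\cN$ written as in \eqref{LK},
\begin{equation}\label{avg}
\int_0^\infty\psi(st)\,d\nu(s)\le\int_0^1\vi(vt)v^{-3/2}\,dv\le2\vi(t),
\end{equation}
since $\vi(vt)\le v\vi(t)$. The choice $\eta=\e/2$ proves \eqref{U1}.

\emph{The class $\cQ$.} Let $T(t)=\min\{t^2,1\}$, $\eta\le1/4$ and $\theta=\sqrt\eta$. Fix a smooth function $\chi$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. Put
$$
T_\theta(t)=1+(t^2-1)\chi\bigl((|t|-1)/\theta\bigr).
$$
Then $|T_\theta-T|\le C\theta\psi$. The function $1-T_\theta$ and its second derivative have $L_1(\R)$ norms at most $C$, and its fourth derivative has $L_1(\R)$ norm at most $C\theta^{-2}$. By Fourier inversion, $T_\theta$ has the form required in \eqref{mix}, with a density bounded by $C\min\{1,s^{-2},\theta^{-2}s^{-4}\}$. Since $\psi(st)\le C(1+s^2)\psi(t)$, we get
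$$
|\Delta(T,f)|\le C\Bigl(\frac\eta\theta+\theta\Bigr)\int\psi(f)\,d\mu\le C\sqrt\eta\int\psi(f)\,d\mu.
$$
By concavity, each $\vi\in\cQ$ equals $at^2+\int_0^\infty T(st)\,d\sigma(s)$ with $a\ge0$ and $\sigma\ge0$. As $1-\cos\le2T$, the computation in \eqref{avg} gives $\int\psi(st)\,d\sigma(s)\le4\vi(t)$. The choice $\eta=c\e^2$ proves \eqref{U2}.

\emph{The Huber function.} Let $\theta=\e/2$ and $h_\theta(t)=\theta^{-1}\int_1^{1+\theta}v^2h(t/v)\,dv$. Then $h\le h_\theta\le(1+\theta)h$. The formula
$$
v^2h(t/v)=\frac4\pi\int_0^\infty(1-\cos st)\frac{\sin vs}{s^3}\,ds
$$
shows that $h_\theta$ has a density bounded by $C\min\{s^{-2},s^{-3},\theta^{-1}s^{-4}\}$. In the inner integral of \eqref{mix}, the range $s\le1$ contributes at most $C\min\{f^2,|f|\}$. The range $s\ge1$ contributes at most $C\log(2/\theta)\psi(f)$. Hence
$$
|\Delta(h_\theta,f)|\le C\eta\log(2/\e)\int h(f)\,d\mu,
$$
and $\eta=c\e/\log(2/\e)$ proves \eqref{U3}.
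\end{proof}

\section{The case of powers: proof of Theorem \ref{T2}(i)}\label{pow}

Put $\gamma(\beta)=\beta^{1/2}\log^{3/2}(2/\beta)$ and $A_\e=\e^{-2}\log^3(2/\e)$.

\begin{Theorem}[{\cite[Theorems 1.1 and 1.3]{DK3}}]\label{DK}
{\rm (a)} If $X_n$ satisfies \eqref{NI} and $\e\in(0,1)$, then \eqref{D} holds for all $\vi\in\Phi_{[1,2]}$ with some $m\le CA_\e Kn$ nodes, repetitions allowed, and $\la_j=1/m$.

{\rm (b)} Let a finite system $(v_i)$ of vectors of norm at most one have frame matrix equal to $\beta^{-1}$ times the identity, where $\beta\le1/2$. For any partition of the indices into pairs there are signs $x_i$, opposite within each pair, such that for all $y$ and all $p\in[1,2]$,
$$
\Bigl|\sum_ix_i|\ip{v_i}y|^p\Bigr|\le C\gamma(\beta)\sum_i|\ip{v_i}y|^p.
$$
\end{Theorem}

With unequal weights, the relevant vectors $\la_i^{1/p}a_i$ depend on $p$, so part (b) does not apply directly. The next lemma removes this difficulty.

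\begin{Lemma}\label{lift}
Let $a_1,\dots,a_M\in\R^n$ and $\la_i=e^{t_i}$, where $0\le t_i\le L$. Let $s_1<\dots<s_B$ have gaps at least $\eta>0$, and let each $1/p$, $p\in P$, lie within $\eta$ of some $s_b$. Suppose that $D\ge n(B+4\eta L)$ and $M\ge32e^5D$. Then there are $I\subset[M]$ with $|I|\ge M/2$ and signs $x_i$ such that
$$
\Bigl|\sum_{i\in I}x_i\la_i|\ip{a_i}y|^p\Bigr|\le C\gamma(D/M)\sum_{i=1}^M\la_i|\ip{a_i}y|^p,\qquad y\in\R^n,\ p\in P.
$$
\end{Lemma}

\begin{proof}
We may assume that the $a_i$ span $\R^n$. Use Lemma \ref{split} with $\de=2D/M$. Put $k_i=\lfloor\eta t_i\rfloor$, and for integers $0\le k\le\eta L$ define
$$
z_i^{b,k}=\exp(s_bt_i-2|\eta t_i-k|).
$$

{\bf Step 1. A telescoping bound.} We claim that
\begin{equation}\label{tel}
\sum_{b=1}^B\sum_{i=1}^M\tau_i(z^{b,k_i})\le D.
\end{equation}
For $s\in\R$ let $z^s=(e^{st_i})_i$, and put
$$
W_k(s)=\sum_{i:\,k_i\ge k}\tau_i(z^s),\qquad V(s)=\sum_{k\ge1}W_k(s)\in[0,n\eta L].
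$$
Given $s<s'$ and $k$, consider the vector $z$ with
$$
z_i=\min\{e^{s(t_i-k/\eta)},\ e^{s'(t_i-k/\eta)}\}.
$$
By Lemma \ref{split}(a) and (b), $\tau_i(z)\ge\tau_i(z^{s'})$ if $k_i<k$, and $\tau_i(z)\ge\tau_i(z^s)$ if $k_i\ge k$. Since $\sum_i\tau_i(z)=n$, it follows that
$$
W_k(s)\le W_k(s'),\qquad\sum_{i:\,k_i=k}\tau_i(z)\le W_k(s')-W_{k+1}(s).
$$
In particular, $V$ is nondecreasing. For $s=s_b-2\eta$ and $s'=s_b+2\eta$, the vector $z$ is proportional to $z^{b,k}$. Summation over $k$ gives
$$
\sum_i\tau_i(z^{b,k_i})\le n+V(s_b+2\eta)-V(s_b-2\eta).
$$
The intervals $(s_b-2\eta,s_b+2\eta)$ with $b$ in one residue class modulo $4$ are disjoint. This proves \eqref{tel}. Consequently,
$$
I=\Bigl\{i:\sum_b\tau_i(z^{b,k_i})\le\de\Bigr\}
$$
has at least $M/2$ elements.

{\bf Step 2. One frame for all exponents.} Fix a positive integer $J$. Form the direct sum of copies of $\R^n$ indexed by the triples $(b,k,j)$, $0\le j\le J$. Place the system $\mathcal S(z^{b,k})$ in the summand $(b,k,j)$. Let $\mathcal S$ be the union of these systems and $\Gamma$ its frame matrix.

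For $i\in I$ put $\theta_i=\eta t_i-k_i\in[0,1)$. Let $v_i$ have the component
$$
\theta_i^j(j!)^{-1/2}e^{s_bt_i}a_i
$$
in each summand $(b,k_i,j)$, and zero components elsewhere. Since $e^{s_bt_i}\le e^2z_i^{b,k_i}$, Lemma \ref{split}(c) gives
$$
\ip{\Gamma^{-1}v_i}{v_i}\le8e^5\de=:\beta\le1/2.
$$
The same bound holds for the vectors of $\mathcal S$.

Take the pairs $(v_i,0)$, $i\in I$, and $(c,c)$, $c\in\mathcal S$. Their frame matrix $\Gamma'$ dominates $\Gamma$. So Theorem \ref{DK}(b) applies after the transformation $(\beta\Gamma')^{-1/2}$. The pairs $(c,c)$ cancel in the signed sum. We obtain signs such that, for all $Y$ in the direct sum and all $p\in[1,2]$,
\begin{equation}\label{big}
\Bigl|\sum_{i\in I}x_i|\ip{v_i}Y|^p\Bigr|\le C\gamma(D/M)\Bigl(\sum_{i\in I}|\ip{v_i}Y|^p+\sum_{c\in\mathcal S}|\ip cY|^p\Bigr).
\end{equation}

Given $p\in P$ and $y\in\R^n$, choose $b$ with $u=(1/p-s_b)/\eta\in[-1,1]$. Let $Y$ have the components $u^j(j!)^{-1/2}e^{uk}y$ in the summands $(b,k,j)$ with this $b$, and zero in the others. Then
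$$
\ip{v_i}Y=e^{s_bt_i+uk_i}\ip{a_i}y\sum_{j=0}^J\frac{(u\theta_i)^j}{j!}\longrightarrow\la_i^{1/p}\ip{a_i}y\quad\text{as }J\to\infty.
$$
Also, $z_i^{b,k}e^{uk}\le\la_i^{1/p}e^{-|\eta t_i-k|}$ and $N_i^{1-2p}\le1$. Summing over $j$ and $k$, we get
$$
\sum_{c\in\mathcal S}|\ip cY|^p\le C\sum_{i=1}^M\la_i|\ip{a_i}y|^p.
$$
Some choice of signs occurs for infinitely many $J$. Passing to the limit in \eqref{big} along these $J$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}(i)]
Let $\kappa=\kappa(P,K)$ and $\eta=(\kappa+1)/\log(2K)$. Let $(s_b)$ be a maximal $\eta$-separated subset of $\{1/p:p\in P\}$. The corresponding exponents are also $\eta$-separated, so $B\le\kappa$.

By Theorem \ref{DK}(a), there are $M_0\le C_0A_\e Kn$ equally weighted nodes with accuracy $\e/3$. Put $m=C_1A_\e n\kappa$, where $C_1\ge C_0$ is large. While the current number $M$ of nodes exceeds $m$, apply Lemma \ref{lift} to the vectors of values of a basis of $X_n$, with the weights multiplied by $M_0$. Replace $\la_i$ by $(1+x_i)\la_i$ for $i\in I$. After a change of sign, this removes at least $M/4$ nodes.

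Suppose that a further step is needed after $j$ steps. Then $(3/4)^jM_0>m\ge M_0/K$. The rescaled weights lie in $[1,2^j]$, so we may always take $L=3\log(2K)$ and $D=25n\kappa$. For $\beta\le\beta_0\le1/2$ we have $\gamma(\beta)\le C(\beta/\beta_0)^{1/4}\gamma(\beta_0)$. Hence the relative errors of all steps add up to at most
$$
C\gamma(D/m)=C\gamma\bigl(25/(C_1A_\e)\bigr).
$$
For large $C_1$ this is at most $\e/4$, and the final accuracy is at most $\e$.
\end{proof}

\section{Discretization and matrices}\label{mat}

Let $s(\Phi,M,n,\e)$ be the least $s$ such that every real $M\times n$ matrix $A$ admits weights $\la_i\ge0$, at most $s$ of them nonzero, with
$$
\Bigl|\sum_{i=1}^M(\la_i-1)\vi((Ay)_i)\Bigr|\le\e\sum_{i=1}^M\vi((Ay)_i),\qquad y\in\R^n,\ \vi\in\Phi.
$$

\begin{Corollary}
If $n^{-1/2}\le\e\le1/2$ and $M\ge n\e^{-3}$, then
$$
s(\cN,M,n,\e)\asymp\e^{-2}n\log(2M/n).
$$
For fixed $\e\in(0,1/2]$ and all $M\ge n\ge2$, both $s(\{h\},M,n,\e)$ and $s(\cQ,M,n,\e)$ have order $n\log(2M/n)$, with constants depending on $\e$.
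\end{Corollary}

\begin{proof}
With the uniform measure on $[M]$, condition \eqref{NI} holds for $K=M/n$. This gives the upper bounds.

For the lower bounds, first let $K=M\e^2/n\ge1$. In the example for Theorem \ref{T1}(ii), repeat each point $(l,e)$ exactly $D^{k-l}$ times. By \eqref{count} this gives at most $K|E|\le M$ rows, and we add zero rows if necessary. The resulting matrix needs at least $c\min\{\e^{-2},n\}\,n\log(2M\e^2/n)$ nonzero weights. If $M\ge n\e^{-3}$, the logarithm is at least $\frac13\log(2M/n)$. If $M<n\e^{-3}$ and $\e$ is fixed, it is enough to note that a matrix of rank $n$ needs at least $n$ rows.
\end{proof}

\section{Appendix. Proof of Proposition \ref{prob}}

The random field and the use of the area formula follow \cite[Section 3]{DK2}. There a convex penalty is perturbed by linear functions. Our penalty grows logarithmically, so we perturb it by bounded functions. They are chosen so that a minimizer still determines the perturbation.

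Write $y_j=\ip{b_j}y$ and $F(y)=\sum_jw_j\omega(y_j)$. Note that $\sum_jw_j|b_j|^2=n$. Let $\mathcal E$ be the closed set of $x\in[-1,1]^S$ that satisfy \eqref{event}. For $i\in S$, let $(U_i,V_i)$ be the first two coordinates of independent uniform points on the unit sphere of $\R^3$. Put
$$
X_i(y)=U_i\cos y_i+V_i\sin y_i,\qquad G(y)=\de^{-1/2}\sum_{i\in S}w_iX_i(y).
$$
For each fixed $y$, the vector $X(y)$ is uniform on $[-1,1]^S$. Define
$$
Q(y,z)=G(y)+F(y)-\sum_jw_j\arctan y_j\,\arctan z_j,\qquad y,z\in\R^n.
$$
As $|y|\to\infty$, $F(y)$ tends to infinity and the other terms stay bounded. So $Q(\cdot,z)$ attains its minimum. Let $\mathcal A$ be the set of those $y$ that minimize $Q(\cdot,z)$ for some $z$.

{\bf Step 1. If $y\in\mathcal A$, then $X(y)\in\mathcal E$.} We have
\begin{align*}
\omega(s+t)+\omega(s-t)-2\omega(s)&\le4\omega(t),\\
|\arctan(s+t)+\arctan(s-t)-2\arctan s|&\le\min\{t^2,2\pi\}\le4\omega(t).
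\end{align*}
The first bound follows from $\omega''\le2$ when $|t|\le1$, and from $1+(s\pm t)^2\le2(1+s^2)(1+t^2)$ otherwise. At a minimizer $y$ we therefore have, for every $v\in\R^n$,
\begin{align*}
0&\le Q(y+v,z)+Q(y-v,z)-2Q(y,z)\\
&\le-2\de^{-1/2}\sum_{i\in S}w_iX_i(y)(1-\cos v_i)+12F(v).
\end{align*}
This is \eqref{event} for $x=X(y)$.

{\bf Step 2. The set $\mathcal A$ is large.} The equation $\nabla_yQ(y,z)=0$ reads
$$
\nabla(G+F)(y)=\sum_jw_j\frac{\arctan z_j}{1+y_j^2}\,b_j.
$$
The derivative of the right-hand side in $z$ is the positive definite matrix
$$
B(y,z)=\sum_j\frac{w_j\,b_jb_j^T}{(1+y_j^2)(1+z_j^2)}.
$$
Hence the right-hand side is injective in $z$. By the implicit function theorem, the points $y$ for which a solution exists form an open set. On this set the solution $z(y)$ is smooth and $Dz=B^{-1}\nabla_y^2Q$. The set $\mathcal A$ is relatively closed in it, and $z(\mathcal A)=\R^n$. Since $F(z)\le|z|^2$, the area formula gives
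\begin{equation}\label{area}
1\le(\pi/3)^{n/2}\le\int_{\R^n}e^{-3F(z)}\,dz\le\int_{\mathcal A}e^{-3F(z(y))}|\det Dz(y)|\,dy.
\end{equation}

Let $y\in\mathcal A$ and $z=z(y)$. We need three estimates. First, $\nabla_y^2Q$ is positive semidefinite, so
$$
\det\nabla_y^2Q\le\exp(\operatorname{tr}\nabla_y^2Q)\le e^{4n+T(y)},\qquad T(y)=-\de^{-1/2}\sum_{i\in S}w_i|b_i|^2X_i(y).
$$
Second, let $(e_k)$ be an orthonormal eigenbasis of $B$. Since $\sum_jw_j\ip{b_j}{e_k}^2=1$, Jensen's inequality gives
$$
\log\det B\ge-\sum_k\sum_jw_j\ip{b_j}{e_k}^2\bigl(\omega(y_j)+\omega(z_j)\bigr)\ge-F(y)-F(z).
$$
Third, $\arctan^2t\le\omega(t)$, as one sees by differentiation. Thus the sum subtracted in $Q$ is at most $(F(y)+F(z))/2$. The inequality $Q(y,z)\le Q(0,z)=G(0)$ now yields
$$
F(z)\ge F(y)-2(G(0)-G(y)).
$$
Put $R(y)=T(y)+4(G(0)-G(y))$. These estimates, \eqref{area} and Step 1 give
\begin{equation}\label{last}
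1\le e^{4n}\int_{\R^n}\mathbf 1_{\mathcal E}(X(y))\,e^{R(y)-F(y)}\,dy.
\end{equation}

{\bf Step 3. Averaging.} For fixed $y$, $R(y)$ is a sum of $|S|$ independent centered variables bounded by $9\sqrt\de$. Hence $\mathbb Ee^{2R(y)}\le e^{162\de|S|}$. Take expectations in \eqref{last} and use the Cauchy--Schwarz inequality:
$$
1\le e^{4n+81\de|S|}\,\mathbb P(x\in\mathcal E)^{1/2}\int_{\R^n}e^{-F(y)}\,dy.
$$
To bound the integral, omit the zero vectors and put $u_j=b_j/|b_j|$ and $c_j=w_j|b_j|^2$. Then $\sum_jc_ju_ju_j^T=I_n$. The Brascamp--Lieb inequality in Ball's form \cite{Ball} states that, for integrable $g\ge0$,
$$
\int_{\R^n}\prod_jg(\ip{u_j}y)^{c_j}\,dy\le\Bigl(\int_\R g\Bigr)^n.
$$
By concavity of the logarithm, $\omega(y_j)\ge|b_j|^2\omega(\ip{u_j}y)$. Taking $g(t)=(1+t^2)^{-1}$, we obtain $\int e^{-F}\le\pi^n$. Therefore
$$
\mathbb P(x\in\mathcal E)\ge\exp\bigl(-(8+2\log\pi)n-162\de|S|\bigr),
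$$
which proves Proposition \ref{prob}. \qed

\begin{thebibliography}{99}

\bibitem{AKW} A. Andoni, R. Krauthgamer, D. P. Woodruff, The sketching complexity of graph cuts, arXiv:1403.7058.

\bibitem{BLL} O. Bachem, M. Lucic, S. Lattanzi, One-shot coresets: the case of $k$-clustering, Proc. AISTATS, 2018.

\bibitem{Ball} K. Ball, Volumes of sections of cubes and related problems, Lecture Notes in Math. 1376, Springer, 1989, 251--260.

\bibitem{BKMT} A. Basu, P. K. Kothari, R. Meka, S. Tudose, Optimal sparsifiers for abelian Cayley graphs, arXiv:2607.08261.

\bibitem{BSS} J. Batson, D. A. Spielman, N. Srivastava, Twice-Ramanujan sparsifiers, SIAM J. Comput. 41 (2012), 1704--1721.

\bibitem{CLM} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford, Uniform sampling for matrix approximation, Proc. ITCS, 2015.

\bibitem{CP} M. B. Cohen, R. Peng, $\ell_p$ row sampling by Lewis weights, arXiv:1412.0588.

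\bibitem{DK1} F. Dai, E. Kosov, Empirical approximation of $L_p$ norms for $p\in(0,2)$, arXiv:2611.05930.

\bibitem{DK2} F. Dai, E. Kosov, Weighted empirical approximation of $L_p$ norms for $p\in(1,2)$, arXiv:2612.02223.

\bibitem{DK3} F. Dai, E. Kosov, Linear-size simultaneous equal-weight sampling discretization in $L_p$ for $0<p\le2$, arXiv:2612.13781.

\bibitem{DKT} F. Dai, E. Kosov, V. Temlyakov, Some improved bounds in sampling discretization of integral norms, arXiv:2208.09762.

\bibitem{JLLS} A. Jambulapati, J. R. Lee, Y. P. Liu, A. Sidford, Sparsifying generalized linear models, arXiv:2311.18145.

\bibitem{KT} E. Kosov, S. Tikhonov, Sampling discretization in Orlicz spaces, arXiv preprint, 2024.

\bibitem{MMWY} C. Musco, C. Musco, D. P. Woodruff, T. Yasuda, Active linear regression for $\ell_p$ norms and beyond, arXiv:2111.04888.

\bibitem{RR} V. Reis, T. Rothvoss, Linear-size $\ell_1$ sparsifiers, arXiv:2606.28147v2.

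\end{thebibliography}

\end{document}
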